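\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EF}{\mathbb{E}_{\mathcal F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CI}{\mathcal{C}_n}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Data Coverage Conditions for Statistical Bootstrapping\\ in Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to obtain a confidence interval for the value of a policy is to evaluate the policy in the empirical MDP and apply Efron's bootstrap. Existing guarantees are asymptotic and concern a fixed model with finitely many parameters. We prove a finite-sample bound on the coverage error of this interval that holds in every countable discounted MDP and for every data distribution. The bound involves neither the number of states nor a minimal sampling probability, and it leads to two sharp conditions. In a fixed nondegenerate MDP, the interval is asymptotically correct if the policy puts mass $o(\sqrt t)$ on state-action pairs with sampling probability at most $t$. For square-integrable density ratios, no weaker condition on the two distributions suffices. When the MDP grows with the sample size $n$ and the density ratio is bounded, the interval is uniformly correct if and only if the lower bound on the sampling probabilities is of larger order than $n^{-3/4}$. This range includes problems in which the bias of the estimate is far larger than its standard error.
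\end{abstract}

\section{Introduction}

Before a policy is deployed, one would like to know its value from experience that has already been logged. This is the problem of \emph{off-policy evaluation} (OPE). When mistakes are costly, the estimate needs to come with a confidence interval.

The \emph{direct method} (DM) estimates the value by solving the empirical Markov decision process (MDP). Efron's bootstrap~\cite{efron} turns this estimate into an interval by repeating the computation on resampled data~\cite{hanna}. Kostrikov and Nachum~\cite{kn} gave the first guarantee for this procedure. Their main theorem states that the coverage error is of order $n^{-1/2}$, provided that every state-action pair visited by the policy is sampled with probability greater than a fixed $\epsilon>0$. This assumption allows the policy to visit at most $1/\epsilon$ pairs. They also showed that their proof technique, Hadamard differentiability, breaks down if one assumes only a bounded density ratio. That leaves open whether the bootstrap itself breaks down, and how small $\epsilon$ may be at a given sample size. Later work added function approximation and dependent data~\cite{hao,zhang,su,wang}, but it still takes the limit in a fixed finite-dimensional model.

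In this paper, we answer both questions for the unmodified algorithm of~\cite{kn}. Theorem~\ref{thm:main} bounds its coverage error at every sample size, in every countable MDP, with no assumption on the data distribution. It gives the rate $n^{-1/2}$ whenever the density ratios are summable, which includes the setting of~\cite{kn}, and it gives asymptotic correctness under a tail condition. Theorem~\ref{thm:tail} shows that the tail condition cannot be weakened and that, with bounded ratios alone, the coverage probability can tend to zero. Theorem~\ref{thm:threshold} shows that $\epsilon$ may shrink with $n$, with an exact threshold at $n^{-3/4}$.

\section{Background}

We use the setting of~\cite{kn}. An MDP $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal T,\mu_0,\gamma\rangle$ has countable state and action spaces, reward distributions $\mathcal R$, transitions $\mathcal T$, initial distribution $\mu_0$ and discount $\gamma\in[0,1)$. Write $x=(s,a)\in\X=\mathcal S\times\mathcal A$. A target policy $\pi$ has value functions $V$ and $Q$, and its normalized value and discounted occupancy are
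\[
\rho=(1-\gamma)\,\E_{s_0\sim\mu_0}V(s_0),\qquad
d(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[(s_t,a_t)=x].
\]
The dataset consists of $n\ge2$ independent tuples $Z=(s_0,s,a,r,s')$. Here $(s,a)$ has an unknown distribution $\nu$, $r\sim\mathcal R(s,a)$, $s'\sim\mathcal T(s,a)$, and $s_0\sim\mu_0$ is independent of the rest. (In~\cite{kn}, $d$ and $\nu$ are written $d^\pi$ and $d^{\mathcal D}$.) The DM estimate $\hat\rho$ is the normalized value of $\pi$ under the empirical initial, reward and transition distributions. Pairs absent from the data receive fixed \emph{prior} rewards and transitions, which may be arbitrarily wrong.

\begin{assumption}[Bounded rewards]\label{as:bounded}
All rewards, including the prior rewards, lie in $[-\Rmax,\Rmax]$.
\end{assumption}

The next assumption is the one that we remove from the guarantee of~\cite{kn}.

\begin{assumption}[Uniform data coverage]\label{as:uniform}
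For some $\epsilon>0$, $\nu(x)>\epsilon$ at every $x$ with $d(x)>0$.
\end{assumption}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1} (the basic bootstrap interval, as used in~\cite{kn}).
\begin{enumerate}
\item Compute $\hat\rho$. Draw $b$ resamples of size $n$ with replacement, and compute their DM estimates $\hat\rho^*_1,\dots,\hat\rho^*_b$.
\item Let $z_u$ be a $u$-quantile of the empirical distribution of $\hat\rho^*_1-\hat\rho,\dots,\hat\rho^*_b-\hat\rho$.
\item Return $\CI=[\hat\rho-z_{1-\alpha/2},\ \hat\rho-z_{\alpha/2}]$.
\end{enumerate}
\end{minipage}}
\end{center}

The one-sided intervals are $[\hat\rho-z_{1-\alpha},\infty)$ and $(-\infty,\hat\rho-z_\alpha]$. The \emph{coverage error} of an interval is the distance between $1-\alpha$ and the probability that it contains $\rho$. In asymptotic statements we take $b\ge n$.

In place of $\epsilon$, we measure data coverage by averages. Define
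\[
\theta_x=\frac1{1+n\nu(x)},\qquad B_j=\sum_{x\in\X}d(x)\theta_x^{\,j},\qquad
w_n(x)=\frac{d(x)}{\nu(x)+1/n},\qquad W_n=1\vee\sup_x w_n(x).
\]
Thus $B_1\ge B_2\ge B_3$ are small when the policy spends most of its time on pairs that are sampled often. Since $\theta_x\ge1/(n+1)$ and $w_n=n\theta d$, we always have
\begin{equation}\label{eq:WB}
W_n\le(n+1)B_1 .
\end{equation}
The scale of the estimation error is $\sigma_n/\sqrt n$, where
\begin{equation}\label{eq:psi}
\sigma_n^2=\Var\psi(Z),\qquad
\psi(Z)=(1-\gamma)V(s_0)-\rho+w_n(s,a)\big(r+\gamma V(s')-Q(s,a)\big).
\end{equation}
This is the usual influence function with a truncated density ratio. The sequence $\sigma_n$ is nondecreasing. Its limit $\sigma\in[0,\infty]$ is positive if and only if every $\sigma_n$ is positive. Some nondegeneracy is needed for any result on exact coverage, including that of~\cite{kn}: if all rewards are equal, then $\CI=\{\rho\}$ covers with probability one.

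\section{Validity of Efron's Bootstrap without Uniform Coverage}

Our main result identifies the coverage probability up to an explicit error. Let $\Phi$ be the standard normal distribution function, and let $\hat\rho^*$ be the DM estimate from one resample.

\begin{theorem}[Finite-sample correctness of DM with bootstrapping]\label{thm:main}
Suppose that Assumption~\ref{as:bounded} holds and $\sigma_n>0$. There is a constant $C$, depending only on $\gamma$ and $\alpha$, such that
\begin{equation}\label{eq:main}
\big|\Pr[\rho\in\CI]-(1-\alpha)\big|\le \frac{C\Rmax}{\sigma_n}\Big(\sqrt{W_nB_1}+\sqrt n\,B_2\Big)+\frac C{\sqrt b}.
\end{equation}
The same bound holds for the one-sided intervals. More precisely, let $\tau_n=\sqrt n\,(\E\hat\rho^*-2\E\hat\rho+\rho)/\sigma_n$. For $u\in(0,1)$, with $C$ depending only on $\gamma$ and $u$,
\begin{align}
\big|\Pr[\hat\rho-\rho\le z_u]-\Phi\big(\Phi^{-1}(u)+\tau_n\big)\big|&\le\frac{C\Rmax}{\sigma_n}\sqrt{W_nB_1+nB_2B_3}+\frac C{\sqrt b},\label{eq:shift}\\
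|\tau_n|&\le \frac{C\Rmax}{\sigma_n}\sqrt n\,B_2,\label{eq:tau}
\end{align}
and \eqref{eq:shift} also holds for the event $\hat\rho-\rho<z_u$.
\end{theorem}

\begin{proof}
(Sketch; the complete proof is in Appendices~\ref{app:general}--\ref{app:main}.) We first show that the basic bootstrap has the shifted normal coverage in \eqref{eq:shift} for any statistic whose leave-one-out differences are close to $\psi/n$ in mean square, both in the sample and in a resample. We verify this for DM by comparing the empirical MDP with hybrid MDPs that use the true rewards and transitions at poorly sampled pairs. Finally, we interpolate between the true and the empirical MDP, one pair at a time. Up to $O(B_2)$, the bias is a linear function of the probabilities that two visits to a pair reuse the same observation. Resampling doubles these probabilities to first order, so the linear terms cancel in $\tau_n$.
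\end{proof}

\subsection{Infinite State Spaces}

For a fixed problem, the bound is governed by $\tail(t)=d(\{x:\nu(x)\le t\})$.

\begin{corollary}[Correctness under a tail condition]\label{cor:fixed}
Fix an MDP, a policy, priors and $\nu$, with Assumption~\ref{as:bounded} and $\sigma>0$. The one-sided and two-sided coverage errors
\begin{enumerate}
\item[(a)] tend to zero if $\tail(t)=o(\sqrt t)$ as $t\to0$;
\item[(b)] are $O(n^{1/2-\beta})$ if $\tail(t)=O(t^\beta)$ with $1/2<\beta<1$;
\item[(c)] are $O(n^{-1/2})$ if $\sum_{x:d(x)>0}d(x)/\nu(x)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:WB} and \eqref{eq:main}, the errors are $O(\sqrt nB_1+n^{-1/2})$. We have $B_1\le\int_0^1\tail(1/(nt))\,dt$. This gives (b), and it gives (a) by dominated convergence. For (c), use $B_1\le n^{-1}\sum d/\nu$.
\end{proof}

Under Assumption~\ref{as:uniform} the sum in (c) is at most $1/\epsilon$, so (c) contains the guarantee of~\cite{kn} for Algorithm~1. Part (a) does not require a bounded density ratio or a finite $\sigma$. The next theorem shows that its condition is the right one.

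\begin{theorem}[Necessity of the tail condition]\label{thm:tail}
Fix $\gamma\in[0,1)$ and $\alpha\in(0,1)$. Let $d$ and $\nu$ be distributions on a countable set, with $\sum_{x:d(x)>0}d(x)^2/\nu(x)<\infty$ and $d$ not a point mass. There is a problem with occupancy $d$, data distribution $\nu$, $\Rmax=1$ and $0<\sigma<\infty$, in which
\[
\Pr[\rho\in\CI]\to1-\alpha\quad\text{if and only if}\quad\tail(t)=o(\sqrt t).
\]
Suppose in addition that $d(k)=\nu(k)\propto k^{-1/(1-\beta)}$ for $k\ge1$, where $0<\beta<1$, so that $\tail(t)\asymp t^\beta$. If $\beta<1/2$, then $\Pr[\rho\in\CI]\to0$. If $\beta>1/2$, the one-sided coverage errors are of exact order $n^{1/2-\beta}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

The bootstrap can therefore fail completely even on on-policy data. The example of non-differentiability in~\cite[Theorem~2]{kn} has $\tail(t)\asymp\sqrt t$, which is the boundary case.

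\subsection{Growing State Spaces}

Theorem~\ref{thm:main} also applies when the problem changes with $n$. Suppose that Assumption~\ref{as:uniform} holds with $n\epsilon\ge1$ and that $d\le W\nu$. Then $B_j\le(n\epsilon)^{-j}$, $W_n\le W$ and $\sigma_n\ge\sigma/2$, so the coverage error is at most
\begin{equation}\label{eq:eps}
\frac{C\Rmax}{\sigma}\left(\sqrt{\frac W{n\epsilon}}+\frac1{n^{3/2}\epsilon^2}\right)+\frac C{\sqrt b}.
\end{equation}

\begin{theorem}[Threshold for uniform correctness]\label{thm:threshold}
Fix $\gamma,\alpha\in(0,1)$, $W\ge1$ and $0<\sigma_0^2\le2\gamma^2(1-\gamma)/(2-\gamma)^3$. Let $\mathfrak M(\epsilon)$ be the class of problems with $\Rmax=1$, $d\le W\nu$ and $\sigma^2\ge\sigma_0^2$ that satisfy Assumption~\ref{as:uniform} with constant $\epsilon$. For any positive sequence $\epsilon_n\to0$,
\[
\sup_{\mathfrak M(\epsilon_n)}\big|\Pr[\rho\in\CI]-(1-\alpha)\big|\to0\quad\text{if and only if}\quad n^{3/4}\epsilon_n\to\infty .
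\]
If $n^{3/4}\epsilon_n\to0$, then $\inf_{\mathfrak M(\epsilon_n)}\Pr[\rho\in\CI]\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

With roughly uniform sampling, Algorithm~1 thus tolerates $o(n^{3/4})$ state-action pairs.

\section{Related Work}

Bootstrapping a learned model for OPE was proposed by Hanna et al.~\cite{hanna}, and the work closest to ours is its analysis by Kostrikov and Nachum~\cite{kn}. Hao et al.~\cite{hao} proved distributional consistency for linear fitted $Q$-evaluation when whole episodes are resampled, and Zhang et al.~\cite{zhang} extended this to differentiable parametric classes. More recently, Su et al.~\cite{su} and Wang et al.~\cite{wang} proved consistency of bootstraps that regenerate trajectories from a fitted finite MDP. These four papers allow dependence within trajectories, which we do not. Their bootstrap guarantees are limit theorems in a fixed finite-dimensional model. To our knowledge, no earlier result for the bootstrapped direct method gives a dimension-free bound on the coverage error, or either of the two sharp conditions above.

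The bias of DM has two known sources. One is the nonlinearity of the value in the transitions, whose leading term was computed by Mannor et al.~\cite{mannor}. The other is unobserved pairs, studied for bandits by Li et al.~\cite{li}. In other models with many parameters, the bootstrap is known to reproduce a bias of the size of the standard error~\cite{mammen,cj,hj}. The exponent $3/4$ has a counterpart in panel data with $S$ units observed $m$ times each. There $S=o(m^3)$ suffices for a first-order bias correction~\cite{hn}, which is $S=o(n^{3/4})$ for $n=Sm$. In our problem the units are coupled by the Bellman equation and their sample sizes are arbitrarily unequal.

Outside OPE, Austern and Syrgkanis~\cite{as} studied the bootstrap under stability conditions. Our proofs borrow several tools. Lemma~\ref{lem:stein} is a variant of the Berry--Esseen bounds for nonlinear statistics in~\cite{cs,zz}, proved by the monotonicity argument of Shao and Zhang~\cite{sz}. Lemma~\ref{lem:bag} is the argument of Soloff et al.~\cite{sbw} for the stability of bagging. We apply it to the random error of the bootstrap approximation, which avoids a loss of rate in passing from distributions to coverage. Decoupling one row of an empirical MDP by stopping at that row follows the leave-one-out analyses in~\cite{aky,pw}.

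\section{Examples}

The lower bounds come from two MDPs, one for each source of bias. Both have a single action.

\subsection{Unobserved States}\label{sec:ex1}

Given $d$ and $\nu$, let $\mu_0=d$ and make every state absorbing, under both the true and the prior transitions. The occupancy is then $d$. Fix $x_0$ with $0<d(x_0)<1$. The reward is $1$ at every state except $x_0$, where it is $0$, and the prior reward is $0$. DM loses the mass of the unobserved states, whose mean is
\[
f(n)=\sum_{x\ne x_0}d(x)(1-\nu(x))^n .
\]
A resample contains about $(1-e^{-1})n$ distinct tuples and loses somewhat more. When the tail is heavy, this additional loss is smaller than $f(n)$, so the bootstrap corrects only part of the bias.

\subsection{Repeated Visits}\label{sec:ex2}

Let the states be $1,\dots,S$, with reward $1$, and an absorbing state with reward $0$. The initial state is uniform on $\{1,\dots,S\}$. From each of these states the process stays in place or is absorbed, with probability $1/2$ each. Take $\nu=d$ and let the priors equal the truth. With $q=\gamma/(2-\gamma)$, direct computation gives
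\[
\rho=\frac{2(1-\gamma)}{2-\gamma},\qquad d(x)=\frac\rho S\quad(1\le x\le S),\qquad\sigma^2=\rho q^2 .
\]
For $1\ll S\ll n$, the bias of DM is asymptotic to $q^2S/n$ by \eqref{eq:ex2} below. For $\sqrt n\ll S\ll n^{3/4}$ it is therefore a diverging multiple of $\sigma/\sqrt n$, and yet Algorithm~1 is asymptotically correct. The bias that the algorithm leaves uncorrected has order $(S/n)^2$.

\section{Conclusion}

We have bounded the coverage error of the bootstrapped direct method in arbitrary countable MDPs, and we have determined how much data coverage it needs, both for a fixed problem and uniformly over growing problems. The tail condition, the one-sided rates in Corollary~\ref{cor:fixed}(b) and the threshold $n^{-3/4}$ are sharp. We do not claim that the term $\sqrt{W_nB_1}$ or the dependence on $\gamma$ is optimal, and our lower bounds concern Algorithm~1 only. Extending the analysis to trajectory data is a natural next step.

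\section*{Broader Impact}

These results help to decide when a widely used interval can be trusted. They also show that it can miss the true value with high probability even without distribution shift. The guarantees assume independent tuples and involve population quantities, so they should not be read as a certificate for a particular dataset.

\begin{thebibliography}{99}\small
\bibitem{aky} A.~Agarwal, S.~Kakade and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem{as} M.~Austern and V.~Syrgkanis. Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248, 2020.
\bibitem{cj} M.~D. Cattaneo and M.~Jansson. Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. \emph{Econometrica}, 86, 2018.
\bibitem{cgs} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
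\bibitem{cs} L.~H.~Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13, 2007.
\bibitem{efron} B.~Efron. Bootstrap methods: another look at the jackknife. \emph{Annals of Statistics}, 7, 1979.
\bibitem{hn} J.~Hahn and W.~Newey. Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica}, 72, 2004.
\bibitem{hanna} J.~P. Hanna, P.~Stone and S.~Niekum. Bootstrapping with models: confidence intervals for off-policy evaluation. arXiv:1606.06126, 2016.
\bibitem{hao} B.~Hao, X.~Ji, Y.~Duan, H.~Lu, C.~Szepesv\'ari and M.~Wang. Bootstrapping fitted Q-evaluation for off-policy inference. \emph{ICML}, 2021.
\bibitem{hj} A.~Higgins and K.~Jochmans. Bootstrap inference for fixed-effect models. \emph{Econometrica}, 92, 2024.
\bibitem{kn} I.~Kostrikov and O.~Nachum. Statistical bootstrapping for uncertainty estimation in off-policy evaluation. arXiv:2007.13609, 2020.
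\bibitem{li} L.~Li, R.~Munos and C.~Szepesv\'ari. Toward minimax off-policy value estimation. \emph{AISTATS}, 2015.
\bibitem{mammen} E.~Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Annals of Statistics}, 17, 1989.
\bibitem{mannor} S.~Mannor, D.~Simester, P.~Sun and J.~N. Tsitsiklis. Bias and variance approximation in value function estimates. \emph{Management Science}, 53, 2007.
\bibitem{pw} A.~Pananjady and M.~J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749, 2019.
\bibitem{sz} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds of normal and non-normal approximation for unbounded exchangeable pairs. \emph{Annals of Probability}, 47, 2019.
\bibitem{sbw} J.~A. Soloff, R.~F. Barber and R.~Willett. Bagging provides assumption-free stability. arXiv:2301.12600, 2023.
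\bibitem{su} Z.~Su, I.~Banerjee and D.~Klabjan. Model-based bootstrap of controlled Markov chains. arXiv:2605.12410, 2026.
\bibitem{wang} W.~Wang, Y.~Li, X.~Wu and B.~Jing. Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389, 2026.
\bibitem{zhang} R.~Zhang, X.~Zhang, C.~Ni and M.~Wang. Off-policy fitted Q-evaluation with differentiable function approximators: Z-estimation and inference theory. arXiv:2202.04970, 2022.
\bibitem{zz} Z.-S. Zhang. Berry--Esseen bounds for generalized $U$ statistics. arXiv:2104.03479, 2021.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}

We rescale so that $\Rmax=1$. In Appendices~\ref{app:general}--\ref{app:main}, the constants $C$ and those in $O(\cdot)$ depend at most on $\gamma$ and the quantile level.

\subsection{A General Bound for the Basic Bootstrap}\label{app:general}

For a function $A$ of independent variables $Z_1,\dots,Z_n$, let $A^{(i)}$ be its value when $Z_i$ is replaced by an independent copy. Put $\nabla_iA=A-A^{(i)}$ and $\Gamma(A)=(\sum_i(\nabla_iA)^2)^{1/2}$. The Efron--Stein inequality states that $\Var A\le\frac12\E\Gamma(A)^2\le\sum_i\E(A-A_i)^2$ whenever each $A_i$ is a function of the variables other than $Z_i$. Stars on $\E$, $\Var$ and $\Cov$ denote conditioning on the data.

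\begin{lemma}\label{lem:stein}
Let the $Z_i$ be i.i.d., and let $L=\sum_i\xi(Z_i)$ with $\E\xi=0$, $|\xi|\le\ell$ and $v=n\E\xi^2$. For any bounded statistic $\Delta$,
\[
\sup_t|\Pr[L+\Delta\le t]-\Phi(t)|\le C\big(|1-v|+\ell\sqrt v+\E|\Delta|+\E\Gamma(\Delta)+\E\Gamma(\Delta)^2\big).
\]
\end{lemma}

\begin{proof}
Put $T=L+\Delta$, $D_i=\nabla_iL$ and $\Sigma=\frac12\sum_iD_i^2$. The $D_i$ are independent and symmetric, and $\sum_i\E D_i^4\le8\ell^2v$. Hence $\E|1-\Sigma|\le|1-v|+C\ell\sqrt v$.

Let $f$ be the bounded solution of $f'(w)-wf(w)=\one\{w\le t\}-\Phi(t)$. By~\cite[Lemma~2.3]{cgs}, $|f|\le1$, and $wf(w)$ is nondecreasing with absolute value at most $1$. So $f'=g_1-g_2$ with $g_1,g_2$ nondecreasing and $|g_k|\le1$. By exchangeability,
\[
\E[Lf(T)]=\tfrac12\sum_i\E[D_i\nabla_if(T)]=\tfrac12\sum_i\E[D_i(D_i+\nabla_i\Delta)\bar f_i],
\]
where $\bar f_i$ is the average of $f'$ between $T$ and $T^{(i)}$, or $f'(T)$ if they coincide. Monotonicity gives $|\bar f_i-f'(T)|\le\sum_k|\nabla_ig_k(T)|$. Therefore
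\[
|\E[f'(T)-Tf(T)]|\le\E|\Delta|+2\E|1-\Sigma|+\sum_i\E|D_i\nabla_i\Delta|+\tfrac12\sum_{k,i}\E\big[D_i^2|\nabla_ig_k(T)|\big].
\]
If $|D_i|>|\nabla_i\Delta|$, then $D_i\nabla_ig_k(T)\ge0$. So in all cases
\[
D_i^2|\nabla_ig_k(T)|\le D_i|D_i|\nabla_ig_k(T)+4|D_i\nabla_i\Delta|.
\]
By exchangeability again, $\sum_i\E[D_i|D_i|\nabla_ig_k(T)]=2\E[g_k(T)\sum_iD_i|D_i|]\le C\ell\sqrt v$. Finally, $\sum_i|D_i\nabla_i\Delta|\le\sqrt{2\Sigma}\,\Gamma(\Delta)\le C(\Gamma(\Delta)+\Gamma(\Delta)^2+|1-\Sigma|)$.
\end{proof}

\begin{lemma}\label{lem:bag}
Let $h$ be a fixed bounded function of $2n$ draws with replacement from the data. Then $\E\Gamma(\E^*h)^2\le32\,\E\Var^*h$.
\end{lemma}

\begin{proof}
Let $\chi_i$ indicate that index $i$ is never drawn, and let $p=\E\chi_i=(1-1/n)^{2n}\ge1/16$. The variable $A_i=\E^*[h\mid\chi_i=1]$ does not depend on $Z_i$, and $A_i-\E^*h=\Cov^*(h,\chi_i)/p$. The covariance matrix of $(\chi_i)$ has diagonal $p(1-p)$ and a common off-diagonal entry in $[-p^2,0]$, so its eigenvalues are at most $p$. By Cauchy--Schwarz, $\sum_i\Cov^*(h,\chi_i)^2\le p\Var^*h$. Thus $\sum_i(A_i-\E^*h)^2\le16\Var^*h$, and the second Efron--Stein inequality finishes the proof.
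\end{proof}

We treat the sample and a resample together. Let $\tilde Z_j=Z_{i_j}$ for $j\le n$. In the \emph{original scheme} $i_j=j$, and in the \emph{bootstrap scheme} the $i_j$ are independent and uniform on $\{1,\dots,n\}$. In both schemes the $\tilde Z_j$ are exchangeable. For a bounded symmetric statistic, let $\tilde\rho$ be its value on $\tilde Z_1,\dots,\tilde Z_n$, so that $\tilde\rho$ is $\hat\rho$ or $\hat\rho^*$. Let $\rho^-$ be its value on $\tilde Z_2,\dots,\tilde Z_n$.

\begin{proposition}\label{prop:general}
Let $\psi$ be any bounded function with mean zero and variance $\sigma_n^2>0$. Let $\Lambda$ be the larger, over the two schemes, of $\E\big(n(\tilde\rho-\rho^-)-\psi(\tilde Z_1)\big)^2$, and set
\[
\eta^2=\frac{\Lambda+\|\psi\|_\infty^2/n}{\sigma_n^2}+\frac1b .
\]
Then $\Pr[\hat\rho-\rho\le z_u]$ and $\Pr[\hat\rho-\rho<z_u]$ both equal $\Phi(\Phi^{-1}(u)+\tau_n)+O(\eta)$.
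\end{proposition}

\begin{proof}
We may assume that $\eta$ is smaller than a constant depending on $u$. Put $\xi=\psi/(\sigma_n\sqrt n)$, so that $|\xi|\le\eta$ and $1/n\le\eta^2$. Write $Z_j^*$ for the resample, and define
\[
L=\sum_i\xi(Z_i),\quad L^*=\sum_j\xi(Z_j^*),\quad
\Delta=\frac{\sqrt n(\hat\rho-\E\hat\rho)}{\sigma_n}-L,\quad
\Delta^*=\frac{\sqrt n(\hat\rho^*-\E\hat\rho^*)}{\sigma_n}-L^*.
\]
The centering in $\Delta^*$ is unconditional, so $\Delta^*$ is a fixed function of the resample. Let $\Gamma^*$ be $\Gamma(\Delta^*)$ computed given the data, by redrawing each $Z_j^*$. It is a fixed function of $2n$ draws.

Replacing a tuple amounts to one deletion and one insertion. Hence $\E\Gamma(\Delta)^2\le4\eta^2$ and $\E\Gamma^{*2}\le4\eta^2$. Efron--Stein gives $\E\Delta^2\le2\eta^2$ and $\E\Var^*\Delta^*\le2\eta^2$. Together with Lemma~\ref{lem:bag}, it also gives $\Var(\E^*\Delta^*)\le C\eta^2$. Since $\E\Delta^*=0$, we obtain $\E\Delta^{*2}\le C\eta^2$.

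Let $T^*=L^*-L+\Delta^*$. Given the data, $L^*-L$ is a sum of centered i.i.d.\ terms bounded by $2\eta$, with total variance $\sum_i\xi(Z_i)^2-L^2/n$. Realize the $b$ replicates of $T^*$ by applying its conditional quantile function to $b$ uniform variables independent of the data. Let $\Omega$ be the Kolmogorov distance between the empirical law of these uniforms and the uniform law. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\Omega^2\le C/b$. By Lemma~\ref{lem:stein}, applied given the data, the empirical distribution function of the replicates is uniformly within $C(\eta+A+A')$ of $\Phi$, where
\[
A=\Big|1-\sum_i\xi(Z_i)^2\Big|+\E^*\big(|\Delta^*|+\Gamma^*\big)+\Omega,\qquad A'=L^2/n+\E^*\Gamma^{*2}.
\]
We have $\E A'\le5\eta^2$, so $\Pr[A'>\eta]\le5\eta$. From $n\E\xi^4\le\eta^2$ and Lemma~\ref{lem:bag} with $h=|\Delta^*|+\Gamma^*$,
\begin{equation}\label{eq:A}
\E A^2+\E\Gamma(A)^2\le C\eta^2,
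\end{equation}
where $\Gamma(A)$ is computed with the uniforms held fixed. By Markov's inequality, outside an event of probability $C\eta$ we have both $A'\le\eta$ and $C(\eta+A+A')\le\frac12\min(u,1-u)$. In that case every empirical $u$-quantile $t_u$ of the replicates satisfies $|t_u-\Phi^{-1}(u)|<C_1(\eta+A)$ for a constant $C_1$.

By the definitions, $\hat\rho-\rho\le z_u$ is equivalent to $L+2\Delta\le t_u+\tau_n$, and likewise for strict inequality. Up to the exceptional event, both events therefore lie between the two events
\[
\{L+2\Delta\pm C_1(\eta+A)\le\Phi^{-1}(u)+\tau_n\}.
\]
Apply Lemma~\ref{lem:stein} to these, given the uniforms, and use \eqref{eq:A}.
\end{proof}

\subsection{Perturbation of MDPs}

We encode the initial distribution as the row of an extra point $o$. Put $\X_o=\X\cup\{o\}$, $\bar\gamma=\max(\gamma,1/2)$ and $H=1/(1-\bar\gamma)$. A \emph{model} assigns to each $x\in\X_o$ a row $(r(x),K_x)$, where $|r(x)|\le1$, $r(o)=0$, and $K_x$ is a nonnegative measure on $\X$ of mass at most $\bar\gamma$. Measures are row vectors and functions are column vectors. Define
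\[
G=\sum_{t\ge0}K^t,\qquad Q=Gr,\qquad d=2(1-\gamma)G(o,\cdot),\qquad\rho=d(o)Q(o).
\]
The rows of $G$ have mass at most $H$, and $d(o)=2(1-\gamma)$ in every model.

Each tuple supplies two \emph{observations} $(R,k)$. The observation at $(s,a)$ has $R=r$, and $k$ is $\gamma$ times the law of $(s',a')$ with $a'\sim\pi(s')$. The observation at $o$ has $R=0$, and $k$ is one half of the law of $(s_0,a_0)$ with $a_0\sim\pi(s_0)$. The rows of the \emph{true model} are the means of these observations. Its $Q$, $d$ and $\rho$ agree with those of the main text. The \emph{empirical model} averages the observations at each point, and uses the prior where there are none. Its value is the DM estimate.

For any two models, the resolvent identity $G'-G=G'(K'-K)G=G(K'-K)G'$ gives
\begin{equation}\label{eq:res}
Q'-Q=G'(r'+K'Q-Q),\quad \rho'-\rho=d'(r'+K'Q-Q),\quad d'-d=d'(K'-K)G.
\end{equation}
Suppose the models differ only in row $y$, and put $\Xi=K'_y-K_y$ and $u=\Xi G(\cdot,y)$. The same identity gives $(1-u)G'(\cdot,y)=G(\cdot,y)$ and $G'f-Gf=G(\cdot,y)\,\Xi G'f$. Since the diagonal entries of $G$ and $G'$ lie in $[1,H]$,
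\begin{equation}\label{eq:one}
1-u\in[1/H,H],\qquad d'(y)=\frac{d(y)}{1-u},\qquad\Xi G'f=\frac{\Xi Gf}{1-u}.
\end{equation}

Let $\|f\|_d^2=\sum_xd(x)f(x)^2$. For a signed measure $v$ carried by the support of $d$, let $\|v\|_*^2=\sum_xv(x)^2/d(x)$ be the dual norm. In any model $dK\le d$, so Cauchy--Schwarz gives $\|Kf\|_d\le\sqrt{\bar\gamma}\|f\|_d$. Summing the series, we obtain the standard bounds
\begin{equation}\label{eq:L2}
\|Gf\|_d\le2H\|f\|_d,\qquad\|vG\|_*\le2H\|v\|_*.
\end{equation}

For a finite set $P\subset\X_o$, splitting paths at their first visit to $P$ gives
\begin{equation}\label{eq:first}
Q=h_0+\sum_{v\in P}Q(v)h_v .
\end{equation}
Here $h_0(z)$ is the reward accumulated from $z$ before reaching $P$, and $h_v(z)$ is the total $K$-weight of the paths from $z$ that meet $P$ only at their endpoint $v$. These functions do not depend on the rows in $P$. They satisfy $|h_0|\le H$, $\sum_vh_v\le1$ and $0\le h_v\le G(\cdot,v)$.

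\begin{lemma}\label{lem:avg}
Let $(f_i,\zeta_i)$ be i.i.d., with $f_i\ge0$ bounded and $\zeta_i$ in a convex subset of $\mathbb R^3$ of diameter at most $C$. Let the first and second derivatives of $\Psi$ be bounded by $M$ on this set. For weights $p_i\ge0$ with sum $1$ and $c=\sum_ip_i^2$,
\[
\Big|\E\Big[\Big(\sum_ip_if_i\Big)\Psi\Big(\sum_ip_i\zeta_i\Big)\Big]-\E f_1\,\Psi(\E\zeta_1)\Big|\le CMc\,\E f_1 .
\]
\end{lemma}

\begin{proof}
Given $(f_i,\zeta_i)$, the vector $\sum_jp_j\zeta_j-\E\zeta_1$ has mean $O(p_i)$ and second moment $O(c)$. By Taylor's formula, the conditional mean of $\Psi(\sum_jp_j\zeta_j)$ is $\Psi(\E\zeta_1)+O(M(p_i+c))$. Multiply by $p_if_i$, take expectations and sum over $i$.
\end{proof}

From now on, undecorated symbols refer to the true model unless stated otherwise. A tilde refers to the empirical model of $\tilde Z_1,\dots,\tilde Z_n$, and a superscript minus to that of $\tilde Z_2,\dots,\tilde Z_n$. We put $\nu(o)=1$, $\theta_o=1/(n+1)$ and $\omega=W_n/n$. Then, on $\X_o$,
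\begin{equation}\label{eq:root}
\sum_xd(x)\theta_x^{\,j}\le3B_j,\qquad d(x)\theta_x\le2\omega .
\end{equation}

\subsection{Sample Weights}

Let $\mathcal F$ be generated by the pairs $(s,a)$ of the $n$ original tuples and by the indices $i_1,\dots,i_n$. Let $I_x$ be the set of indices of original tuples with an observation at $x$, and let $M_i=\#\{j:i_j=i\}$. Define
\[
m_x=n\nu(x),\quad n_x=|I_x|,\quad N_x=\sum_{i\in I_x}M_i,\quad p_{xi}=\frac{M_i}{N_x},\quad c_x=\sum_{i\in I_x}p_{xi}^2,
\]
with $c_x=1$ if $N_x=0$. Given $\mathcal F$, the empirical rows are independent. If $N_x>0$, row $x$ is an average of i.i.d.\ observations with weights $p_{xi}$, and $1/N_x\le c_x\le1$. Set $\lambda=1$ in the original scheme and $\lambda=2$ in the bootstrap scheme.

\begin{lemma}\label{lem:weights}
Let $\mathcal G_x=\{N_x\ge m_x/2,\ \sum_{i\in I_x}M_i^3\le23m_x\}$. In both schemes:
\begin{enumerate}
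\item[(i)] If $m_x\ge1$, then $\Pr[\mathcal G_x^c]\le Cm_x^{-6}$, and on $\mathcal G_x$ we have $c_x\le92/m_x$ and $\sum_ip_{xi}^3\le184/m_x^2$.
\item[(ii)] $\E c_x=\lambda\theta_x+O(\theta_x^2)$.
\item[(iii)] $\E[c_x^-\mid i_1,\tilde Z_1]\le C\theta_x$.
\item[(iv)] $\E[N_x(1/N_x-\theta_x)^2;\,N_x>0]\le C\theta_x^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=m_x$ and $N=N_x$. We have $n_x\sim\Bin(n,\nu(x))$. In the original scheme $N=n_x$. In the bootstrap scheme $N\sim\Bin(n,n_x/n)$ given $n_x$.

(i) Chernoff bounds for the events $n_x<3m/4$ and $N<2n_x/3$ give $\Pr[N<m/2]\le2e^{-m/32}$. In the bootstrap scheme, extend the sequence of indices and stop it at an independent Poisson$(2n)$ time, which is at least $n$ with probability at least $1/2$. The resulting multiplicities $\Pi_i$ are independent Poisson$(2)$ variables, and
\[
\Pr\Big[\sum_{I_x}M_i^3>23m\Big]\le2\Pr\Big[\sum_{i\le n}\one\{i\in I_x\}\Pi_i^3>23m\Big].
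\]
The last sum has i.i.d.\ terms and mean $22m$. By Rosenthal's inequality its twelfth central moment is at most $Cm^6$, so Markov's inequality gives the bound. In the original scheme, use $1$ in place of $\Pi_i$. The bounds on $\mathcal G_x$ follow from its definition and $M_i^2\le M_i^3$.

(ii) For $B\sim\Bin(l,p)$ with $p>0$, we have the elementary identity
\begin{equation}\label{eq:bin}
\E\frac1{(B+1)\cdots(B+j)}=\frac{\Pr[\Bin(l+j,p)\ge j]}{(l+1)\cdots(l+j)\,p^j}.
\end{equation}
It shows that $\E(B+1)^{-j}\le C(1+lp)^{-j}$ for $j\le3$, and that $\E(B+1)^{-1}$ and $\E(B\vee1)^{-1}$ both equal $(1+lp)^{-1}+O((1+lp)^{-2})$. These conclusions are trivial for $p=0$. This settles the original scheme. In the bootstrap scheme, the $N$ draws at $x$ are uniform on $I_x$, so
\begin{equation}\label{eq:collision}
\E[c_x\mid n_x,N]=\frac1{N\vee1}+\Big(1-\frac1{N\vee1}\Big)\frac1{n_x\vee1}.
\end{equation}
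Hence $\E[c_x\mid n_x]=2/(1+n_x)+O((1+n_x)^{-2})$, and we average over $n_x$.

(iii) Given $i_1$ and $\tilde Z_1$, the count $B=|I_x\setminus\{i_1\}|$ is $\Bin(n-1,\nu(x))$. In the original scheme, $c_x^-=1/(B\vee1)$. In the bootstrap scheme, \eqref{eq:collision} for $n-1$ draws shows that the mean of $c_x^-$ given the data and $i_1$ is at most $C/(1+n_x)\le C/(1+B)$. Now use \eqref{eq:bin}.

(iv) The quantity equals $\theta_x^2\,\E[(N-1-m)^2/N;\,N>0]$. If $m<1$, the integrand is at most $N$, whose mean is $m$. If $m\ge1$, then $\Var N\le2m$, so the event $N\ge m/2$ contributes at most $2(2m+1)/m$. By (i), its complement contributes at most $C(1+m)^2m^{-6}$.
\end{proof}

\subsection{Hybrid Models}

Let $\kappa\in(0,1)$ be a small constant depending only on $\gamma$, chosen in the next proof. Define the finite $\mathcal F$-measurable set of well-sampled points
\[
J=\{x\in\X_o:\ d(x)>0,\ m_x\ge92/\kappa,\ \mathcal G_x\text{ holds}\},
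\]
and let $\bar c_x=c_x\one\{x\in J\}$. By Lemma~\ref{lem:weights}(i), $\bar c_x\le\min(\kappa,184\,\theta_x)$, and $\Pr[x\notin J]\le C\theta_x^6$ whenever $d(x)>0$. Minkowski's inequality and \eqref{eq:root} then give
\begin{equation}\label{eq:rare}
\E\,d(J^c)^2\le CB_3^2 .
\end{equation}
For $U\subset J$, the \emph{hybrid model} $U$ has empirical rows on $U$ and true rows elsewhere. We mark its quantities by a subscript $U$. Almost surely, $d_U$ is carried by the support of $d$. The hybrid $J$ and the empirical model agree on $J$, so \eqref{eq:res} gives
\begin{equation}\label{eq:compare}
|\tilde\rho-\rho_J|+\|\tilde d-d_J\|_1\le C\,d_J(J^c).
\end{equation}

\begin{lemma}\label{lem:hybrid}
In both schemes:
\begin{enumerate}
\item[(i)] $\|\EF d_U-d\|_*\le C\sqrt{B_2}$ for every $U\subset J$.
\item[(ii)] $\E\,d_J(J^c)\le CB_2$.
\item[(iii)] $\E\sum_xc_x(\tilde d(x)-d(x))^2\le C(\omega B_1+B_2B_3)$.
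\end{enumerate}
\end{lemma}

\begin{proof}
We work given $\mathcal F$ until the last step. For $y\in J$, let $\Xi_y=\tilde K_y-K_y$. For any fixed bounded $h$,
\begin{equation}\label{eq:rowvar}
\EF(\Xi_yh)^2\le c_yK_y(h^2).
\end{equation}

\emph{Step 1: the mean.} Let $\bar d=\EF d_U$. By \eqref{eq:res}, $\bar d-d=\sum_{y\in U}\EF[d_U(y)\Xi_y]G$. Fix all rows except $y$. By \eqref{eq:one}, $d_U(y)=d_{U\setminus y}(y)/(1-u)$. Here $u$ is the weighted average of the centered i.i.d.\ variables $u_i=(k_i-K_y)G_{U\setminus y}(\cdot,y)$. A single observation is itself an admissible row, so $1-u_i\in[1/H,H]$. Apply Lemma~\ref{lem:avg} with $\Psi(u)=1/(1-u)$, first with $f_i=k_i(z)$ and then with $f_i=1$. It shows that $\Xi_y(z)/(1-u)$ has conditional mean $O(c_yK(y,z))$. Since $d_{U\setminus y}(y)\le Hd_U(y)$ and $KG\le G$, we obtain pointwise
\[
|\bar d-d|\le C\,vG,\qquad\text{where }v(y)=\bar c_y\bar d(y).
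\]
The measure $v$ has finite support, so \eqref{eq:L2} shows that $\|\bar d-d\|_*$ is finite and
\[
\|\bar d-d\|_*\le C\|v\|_*\le C\|\bar c\|_d+C\kappa\|\bar d-d\|_* .
\]
The constants here do not depend on $\kappa$. Taking $C\kappa\le1/2$ proves (i).

\emph{Step 2: the resolvent.} For bounded $f$, let $g(z)=\max_{U\subset J}(\EF(G_Uf)(z)^2)^{1/2}$, which is a bounded function. We have $G_Uf=Gf+\sum_{y\in U}G(\cdot,y)\,\Xi_yG_Uf$. By \eqref{eq:one} and \eqref{eq:rowvar},
\[
\EF(\Xi_yG_Uf)^2\le H^2\,\EF(\Xi_yG_{U\setminus y}f)^2\le H^2\kappa\,K_y(g^2).
\]
Minkowski's inequality gives $g\le|Gf|+H\sqrt\kappa\,G\sqrt{K(g^2)}$. By \eqref{eq:L2} and $dK\le d$, it follows that $\|g\|_d\le2H\|f\|_d+2H^2\sqrt\kappa\|g\|_d$. For $\kappa\le1/(16H^4)$ we get $\|g\|_d\le4H\|f\|_d$.

\emph{Step 3: the variance.} By \eqref{eq:res}, $d_Jf-d_{J\setminus y}f=d_J(y)\,\Xi_yG_{J\setminus y}f$. Apply Efron--Stein to the rows. In the $y$th term, bound $d_J(y)$ by $Hd_{J\setminus y}(y)$, apply \eqref{eq:rowvar}, and then bound $d_{J\setminus y}(y)$ by $Hd_J(y)$. This gives
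\begin{align}
\Var_{\mathcal F}(d_Jf)&\le H^4\sum_{y\in J}c_y\EF\big[d_J(y)^2K_y\big((G_{J\setminus y}f)^2\big)\big]\notag\\
&\le C\omega\|f\|_d^2+2H^4\sum_{y\in J}c_y\EF\big[(d_J(y)-d(y))^2K_y\big((G_{J\setminus y}f)^2\big)\big].\label{eq:var}
\end{align}
The second line uses $\bar c_yd(y)\le C\omega$, $dK\le d$ and Step~2.

Let $Y=\sum_{x\in J}c_x\EF(d_J(x)-d(x))^2$. Sum \eqref{eq:var} over the functions $f=\sqrt{c_x}\one_x$ with $x\in J$, using $\sum_{x\in J}c_xG_{J\setminus y}(z,x)^2\le\kappa H^2$. By (i), the squared means contribute at most $C\omega B_2$ to $Y$. Hence $Y\le C\omega B_1+2H^6\kappa Y$. For $\kappa\le1/(4H^6)$ we get $Y\le C\omega B_1$. This completes the choice of $\kappa$.

\emph{Step 4: poorly sampled points.} Use (i) and \eqref{eq:var} with $f=\one_{J^c}$:
\[
\EF d_J(J^c)\le d(J^c)+C\sqrt{B_2\,d(J^c)},\qquad\Var_{\mathcal F}d_J(J^c)\le C\omega\,d(J^c)+CY .
\]
With \eqref{eq:rare}, these give (ii) and $\E\,d_J(J^c)^2\le C(\omega B_1+B_2B_3)$. By \eqref{eq:compare} and $c_x\le1$, the left side of (iii) is at most $C\,\E[Y+d_J(J^c)^2+d(J^c)^2]$. This proves (iii).
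\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound the quantity $\Lambda$ of Proposition~\ref{prop:general}, with $\psi$ as in \eqref{eq:psi}.

\begin{lemma}[Stability]\label{lem:stable}
Let $g=G\sqrt\theta$. In both schemes,
\[
\E\big(n(\tilde\rho-\rho^-)-\psi(\tilde Z_1)\big)^2\le Cn\,\E\sum_xc_x(\tilde d(x)-d(x))^2+Cn\sum_{x\in\X_o}d(x)^2\theta_x\big(g(x)^2+K_x(g^2)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:res}, $Q^--Q=Ge$, where $e(y)=r^-(y)-r(y)+(K_y^--K_y)Q^-$. Apply \eqref{eq:first} to $Q^-$ with $P=\{y\}$ to get
\[
|e(y)|\le|r^-(y)-r(y)+(K_y^--K_y)h_0|+H|(K_y^--K_y)h_y|.
\]
Condition on $\mathcal F$, $\tilde Z_1$ and the rows other than $y$. If row $y$ is nonempty, each expression inside an absolute value is a weighted average of bounded independent terms. All of these terms are centered, except possibly the one from $\tilde Z_1$, whose weight is at most $(c_y^-)^{1/2}$. So the conditional second moment of $e(y)$ is at most $Cc_y^-$. This also holds for an empty row, where $c_y^-=1$. Lemma~\ref{lem:weights}(iii) and Minkowski's inequality give
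\begin{equation}\label{eq:Qerr}
\E[(Q^--Q)(z)^2\mid\tilde Z_1]\le Cg(z)^2\qquad\text{for all }z.
\end{equation}

Let $X$ be the pair in $\tilde Z_1$, and let $(R,k)$ be its observation at $X$. Put $\delta=R+kQ-Q(X)$ and $\delta^-=R+kQ^--Q^-(X)$. Define $\delta_o$ and $\delta_o^-$ in the same way from its observation at $o$. All four are bounded by $C$. Deleting $\tilde Z_1$ changes only the rows $X$ and $o$, so \eqref{eq:res} and \eqref{eq:psi} give
\[
\tilde\rho-\rho^-=\frac{\tilde d(X)}{N_X}\delta^-+\frac{d(o)}n\delta_o^-,\qquad
\frac{\psi(\tilde Z_1)}n=d(X)\theta_X\delta+\frac{d(o)}n\delta_o .
\]
The first formula also holds when $N_X=1$, whatever the prior. The difference of the two is
\[
\frac{\tilde d(X)-d(X)}{N_X}\delta^-+d(X)\Big(\frac1{N_X}-\theta_X\Big)\delta^-+d(X)\theta_X(\delta^--\delta)+\frac{d(o)}n(\delta_o^--\delta_o).
\]
We bound $n$ times the second moment of each term. By exchangeability, $X=x$ with probability $N_x/n$ given the unordered sample. So the first term contributes at most $C\,\E\sum_xc_x(\tilde d(x)-d(x))^2$. By Lemma~\ref{lem:weights}(iv), the second contributes at most $C\sum_xd(x)^2\theta_x^2$, and $\theta\le g^2$. By \eqref{eq:Qerr},
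\[
\E[(\delta^--\delta)^2\mid X=x]\le C\big(g(x)^2+K_x(g^2)\big),
\]
and the same bound holds at $o$. The third term is then controlled using $n\nu(x)\theta_x\le1$, and the fourth using $1/n\le2\theta_o$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
There is a number $\mathsf b_n$, the same in both schemes, such that $\E\tilde\rho=\rho+\lambda\mathsf b_n+O(B_2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:compare} and Lemma~\ref{lem:hybrid}(ii), we may replace $\tilde\rho$ by $\rho_J$. Work given $\mathcal F$. Let $U_t$ contain each point of $J$ independently with probability $t$, and let $\phi(t)=\EF\rho_{U_t}$. This is a polynomial with $\phi(0)=\rho$ and $\phi(1)=\EF\rho_J$. Its derivatives satisfy
\[
\phi'(0)=\sum_{x\in J}\EF[\rho_{\{x\}}-\rho],\qquad
\phi''(t)=\sum_{x\ne y\in J}\EF\big[\rho_{U\cup\{x,y\}}-\rho_{U\cup\{x\}}-\rho_{U\cup\{y\}}+\rho_U\big],
\]
where $U=U_t\setminus\{x,y\}$ in each term.

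\emph{The first derivative.} By \eqref{eq:res} and \eqref{eq:one}, $\rho_{\{x\}}-\rho=d(x)\bar\delta/(1-\bar u)$. Here $(\bar\delta,\bar u)$ is the weighted average of the bounded, centered, i.i.d.\ vectors
\[
(\delta_i,u_i)=\big(R_i+k_iQ-Q(x),\ (k_i-K_x)G(\cdot,x)\big).
\]
Let $\varsigma(x)=\E[\delta_iu_i]$, which is $O(1)$ and depends only on the true model. Expand $1/(1-\bar u)=1+\bar u+\bar u^2+\bar u^3/(1-\bar u)$. After multiplication by $\bar\delta$, the four terms have means $0$, $c_x\varsigma(x)$, $O(\sum_ip_{xi}^3)$ and $O(c_x^2)$. By Lemma~\ref{lem:weights}(i),
\begin{equation}\label{eq:phi1}
\phi'(0)=\sum_xd(x)\varsigma(x)\bar c_x+O(B_2).
\end{equation}

\emph{The second derivative.} Fix $x\ne y$, the set $U_t$, and all rows other than $x$ and $y$. In this paragraph $Q$ denotes the value function as a function of these two rows. Apply \eqref{eq:first} with $P=\{x,y\}$. The value of the model is $d(o)[h_0(o)+h_x(o)Q(x)+h_y(o)Q(y)]$. Row $v\in\{x,y\}$ enters only through
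\[
\zeta_v=(A_{v0},A_{vx},A_{vy})=(r(v)+K_vh_0,\ K_vh_x,\ K_vh_y),
\]
because $Q(v)=A_{v0}+A_{vx}Q(x)+A_{vy}Q(y)$. The vector $\zeta_v$ is linear in the row. It lies in the convex set given by $|A_{v0}|\le H$, $A_{vx},A_{vy}\ge0$ and $A_{vx}+A_{vy}\le\bar\gamma$. On this set the two equations have determinant at least $H^{-2}$. Therefore
\[
Q(x)=\frac{A_{x0}}{1-A_{xx}}+A_{xy}\Psi(\zeta_x,\zeta_y),\qquad\Psi=\frac{Q(y)}{1-A_{xx}},
\]
where $\Psi$ is a rational function whose derivatives up to order four are bounded by $C$. The first summand does not depend on row $y$, so its mixed difference vanishes.

Now let $\zeta_v$ and $\tilde\zeta_v$ be the vectors of the true and the empirical row, and put $\Psi_1(\zeta)=\E\Psi(\zeta,\tilde\zeta_y)-\Psi(\zeta,\zeta_y)$. Apply Lemma~\ref{lem:avg} with $f_i=1$ to the $\zeta$-derivatives of $\Psi$. It shows that the first and second derivatives of $\Psi_1$ are $O(c_y)$. A second application, with $f_i=k_ih_y$ for the observations at $x$, bounds the expected mixed difference of $Q(x)$:
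\[
\big|\E[\tilde A_{xy}\Psi_1(\tilde\zeta_x)]-A_{xy}\Psi_1(\zeta_x)\big|\le Cc_xc_yA_{xy}.
\]
The same argument applies to $Q(y)$. In the hybrid $U_t$, we have $d(o)h_x(o)\le d_{U_t}(x)$. Its row $x$ applied to $h_y$ is at most $G_{U_t}(x,y)$ and has conditional mean $A_{xy}$, whether or not $x\in U_t$. Hence $d(o)h_x(o)A_{xy}$ is at most the conditional mean of $d_{U_t}(x)G_{U_t}(x,y)$. Summing over $x$ and $y$, we get
\[
|\phi''(t)|\le C\,\EF\sum_{x,y}d_{U_t}(x)\,\bar c_x\,G_{U_t}(x,y)\,\bar c_y
\le C\,\EF\sum_xd_{U_t}(x)\bar c_x^2
\le C\big(\|\bar c\|_d^2+\sqrt{B_2}\,\|\bar c^2\|_d\big)\le CB_2 .
\]
The second inequality is \eqref{eq:L2} in the hybrid model, and the third is Lemma~\ref{lem:hybrid}(i).

Thus $\phi(1)=\rho+\phi'(0)+O(B_2)$. Whenever $d(x)>0$, Lemma~\ref{lem:weights}(ii) and $\Pr[x\notin J]\le C\theta_x^6$ give $\E\bar c_x=\lambda\theta_x+O(\theta_x^2)$. Taking expectations in \eqref{eq:phi1} proves the lemma with $\mathsf b_n=\sum_xd(x)\varsigma(x)\theta_x$.
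\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. By \eqref{eq:root}, $dK\le d$ and \eqref{eq:L2}, the last sum in Lemma~\ref{lem:stable} is at most $4\omega\|G\sqrt\theta\|_d^2\le C\omega B_1$. With Lemma~\ref{lem:hybrid}(iii), this gives $\Lambda\le C(W_nB_1+nB_2B_3)$. By \eqref{eq:WB}, $\|\psi\|_\infty^2/n\le CW_n^2/n\le CW_nB_1$. Proposition~\ref{prop:general} now yields \eqref{eq:shift}. Lemma~\ref{lem:bias} gives $\E\hat\rho^*-2\E\hat\rho+\rho=O(B_2)$, which is \eqref{eq:tau}. Finally, $\rho\in\CI$ means $z_{\alpha/2}\le\hat\rho-\rho\le z_{1-\alpha/2}$. Since $\Phi$ is Lipschitz and $B_3\le B_2$, the bound \eqref{eq:main} and its one-sided versions follow. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Use the MDP of Section~\ref{sec:ex1}. There $\psi=\one\{s_0\ne x_0\}-\rho$, so $|\psi|\le1$ and $\sigma_n^2=\sigma^2=d(x_0)(1-d(x_0))$. Sufficiency of the tail condition is Corollary~\ref{cor:fixed}(a).

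For necessity, we bound $\Lambda$ directly from Lemma~\ref{lem:stable}. On $\X$, the measure $\tilde d$ is the empirical initial distribution, so $\EF(\tilde d(x)-d(x))^2\le c_od(x)$. By Lemma~\ref{lem:weights}(i) at $o$ and Lemma~\ref{lem:weights}(ii), the first term in Lemma~\ref{lem:stable} is at most $CB_1+Cn^{-5}\le CB_1$. In the second term, $g=\sqrt\theta/(1-\gamma)$ on $\X$, and the point $o$ contributes at most $C\|g\|_d^2\le CB_1$. Hence
\[
\Lambda\le CB_1+Cn\sum_{x\in\X}d(x)^2\theta_x^2\le CB_1+C\sum_{x\in\X:\,d(x)>0}\frac{d(x)^2}{\nu(x)}\theta_x\longrightarrow0
\]
by dominated convergence. With $z=\Phi^{-1}(1-\alpha/2)$, Proposition~\ref{prop:general} gives
\begin{equation}\label{eq:limit}
\Pr[\rho\in\CI]=\Phi(z+\tau_n)-\Phi(-z+\tau_n)+o(1).
\end{equation}
The main term is a strictly decreasing function of $|\tau_n|$. It equals $1-\alpha$ at zero and vanishes at infinity.

Let $L_n$ be the number of distinct indices in a resample. Then $\E\hat\rho=\rho-f(n)$ and $\E\hat\rho^*=\rho-\E f(L_n)$. We have $\E L_n\ge(1-e^{-1})n$ and $\Var L_n\le n$, so $\Pr[L_n<n/2]=O(1/n)$. Since $f$ is nonincreasing,
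\begin{equation}\label{eq:missing}
\sqrt n\big(2f(n)-f(n/2)\big)-O(n^{-1/2})\le\sigma\tau_n\le2\sqrt nf(n).
\end{equation}
Suppose the coverage tends to $1-\alpha$. Then $\tau_n\to0$ by \eqref{eq:limit}. For $y_j=2^{j/2}f(2^j)$, \eqref{eq:missing} gives $y_j\le y_{j-1}/\sqrt2+o(1)$, so $y_j\to0$. For large $j$ we have $\nu(x_0)>2^{-j}$, and then $\tail(2^{-j})\le4f(2^j)$. As $\tail$ is monotone, $\tail(t)=o(\sqrt t)$.

In the power-law case, comparing the sum with an integral gives $f(n)\sim c\,n^{-\beta}$ for some $c>0$. Since $2^\beta<2$, \eqref{eq:missing} gives $\tau_n\asymp n^{1/2-\beta}$. For $\beta<1/2$, the coverage tends to zero by \eqref{eq:limit}. For $\beta>1/2$, we have $\Lambda\le CB_1=O(n^{-\beta})$ because $d=\nu$. The error in Proposition~\ref{prop:general} is then $O(n^{-\beta/2})=o(n^{1/2-\beta})$, so the one-sided coverage errors have the order of $\tau_n$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

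Sufficiency follows from \eqref{eq:eps}. For the other claims, pass to a subsequence along which $n^{3/4}\epsilon_n$ is bounded. Use the MDP of Section~\ref{sec:ex2}, with $S$ the largest integer such that $\rho/S>\max(\epsilon_n,n^{-7/9})$. For large $n$ it belongs to $\mathfrak M(\epsilon_n)$, and
\[
m:=n\rho/S\sim\max(n\epsilon_n,n^{2/9}).
\]
Here $W_n=1$, $B_j\le m^{-j}$ and $\sigma_n\to\sigma$. Since $1/m+n/m^5\to0$, \eqref{eq:shift} shows that \eqref{eq:limit} holds. It remains to bound $\tau_n$ from below.

The empirical probability of staying at $x\le S$ is $(1+Y)/2$, where $Y=\sum_ip_{xi}\varepsilon_i$ with independent uniform signs $\varepsilon_i$, and $Y=0$ if $N_x=0$. Hence $(1-\gamma)\tilde Q(x)=\rho/(1-qY)$. Given $\mathcal F$, the empirical initial distribution is unbiased and independent of the other rows. By symmetry among the states, $\E\tilde\rho=\rho\,\E(1-qY)^{-1}$. The odd moments of $Y$ vanish, and when $N_x>0$,
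\[
\EF Y^2=c_x,\qquad\EF Y^4=3c_x^2-2\sum_ip_{xi}^4,\qquad\EF Y^6\le15c_x^3 .
\]
Lemma~\ref{lem:weights}(i) and $\sum_ip_{xi}^4\le(\sum_ip_{xi}^3)^{4/3}$ therefore give, in both schemes as $m\to\infty$,
\begin{equation}\label{eq:ex2}
\E\tilde\rho=\rho\big(1+q^2\E c_x+3q^4\E c_x^2\big)+o(m^{-2}).
\end{equation}

Write $c$ and $c^*$ for $c_x$ in the original and the bootstrap scheme. By \eqref{eq:bin}, $\E c\sim1/m$ and $\E c^2\sim1/m^2$. For $N\sim\Bin(n,l/n)$ with $l\ge1$, the expansion
\[
\frac1{N\vee1}=\frac1{N+1}+\frac1{(N+1)(N+2)}+O\big((N+1)^{-3}\big)
\]
and \eqref{eq:bin} give $\E(N\vee1)^{-1}=l^{-1}+l^{-2}+O(l^{-3}+(nl)^{-1})$. Substituting in \eqref{eq:collision}, the terms in $l^{-2}$ cancel, and
\[
\E[c^*\mid n_x=l]=2/l+O\big(l^{-3}+(nl)^{-1}\big).
\]
Since $m=o(n)$ and $\Pr[n_x=0]\le e^{-m}$, we get $\E c^*=2\E c+o(m^{-2})$. Jensen's inequality then gives $\E c^{*2}\ge(4+o(1))m^{-2}$. By \eqref{eq:ex2},
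\[
\tau_n\ge\Big(\frac{6\rho q^4}\sigma+o(1)\Big)\frac{\sqrt n}{m^2},\qquad
\frac{\sqrt n}{m^2}\sim\min\big((n^{3/4}\epsilon_n)^{-2},\,n^{1/18}\big).
\]
So $\tau_n$ is bounded away from zero along the subsequence, and by \eqref{eq:limit} the coverage does not tend to $1-\alpha$. If $n^{3/4}\epsilon_n\to0$, no subsequence is needed and $\tau_n\to\infty$, so the coverage tends to zero. \qed

\end{document}
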